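# Rate Coding at a Static Synapse: Capacity from a Yes-No Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Here we give matching upper and lower bounds on the Shannon capacity of the model synapse of Manwani and Koch. A Poisson neuron of bounded rate evokes independent, non-negative EPSPs, which are observed in white Gaussian noise. The EPSPs solve a linear differential equation of order $m$ with no exponentially growing modes. There is no feedback, spontaneous release or history dependence. Let $T_*$ be the time needed to tell peak firing from silence with 75% accuracy. We prove that the capacity is $1/T_*$ up to factors depending only on $m$, for every peak rate, noise level and release distribution. For a fixed family of decaying EPSPs and $T_*\to\infty$, the capacity is asymptotically equal to the information rate of this yes-no experiment. For alpha-function EPSPs we obtain closed forms at low rates, where Gamma-distributed amplitudes make the capacity exceed the Wiener-filter bound by an unbounded factor.

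## 1 Introduction

Stimulus reconstruction measures how much a spike train says about its input (Bialek *et al.*, 1991). Manwani and Koch (1998, 2001) applied this idea to one component of a neuron, an unreliable synapse. They used a Wiener filter for "signal estimation" and a matched filter for "signal detection". They concluded that one synapse is a poor channel and that a few do much better. Their results are lower bounds, however, and a lower bound cannot show that a channel is poor. For that we need the capacity.

The capacity is known when spike times are observed exactly. A Poisson channel of peak rate $A$ carries $A/e$ nats per unit time (Kabanov, 1978; Davis, 1980). Veletić *et al.* (2016) used Poisson channels to bound synaptic capacity from above. There are also bounds for spectrally constrained Poisson channels (Shamai and Lapidoth, 1993) and for intensity channels with Gaussian noise alone (Lapidoth *et al.*, 2009). We know of no matching bounds when shot noise, overlapping pulses of random size and voltage noise act together.

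We show that for this channel a detection experiment determines the capacity for estimation. Theorem 1 does so up to constant factors in every parameter range. Theorem 2 does so with ratio tending to one when EPSPs are brief compared with the detection time. A link between capacity and binary testing is known for memoryless channels at vanishing input cost (Verdú, 1990). The synapse has memory, and Theorem 1 needs no small parameter. Our main outside tool is a Gaussian convexity theorem of Chen (2023).

## 2 The Synaptic Channel

From time 0, the presynaptic neuron fires as a Poisson process of rate $\lambda(t)\in[0,A]$. The post-synaptic voltage is

$$v(t)=\sum_i y_i(t-t_i)+W(t).$$

Here $W$ is white Gaussian noise of unit spectral density. The EPSPs $y_i$ are i.i.d., independent of the spikes and noise, and zero for $t<0$. For $t\ge0$ they are non-negative and belong to a space $V$. This is the solution space of a real homogeneous linear differential equation of order $m$, with constant coefficients and characteristic roots of non-positive real part. The law of $y_i$ is otherwise arbitrary, provided it is not concentrated at 0.

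The Manwani–Koch synapse without spontaneous release has $m=2$ and $y=a\,h$ with $h(t)\propto te^{-t/t_s}$. The amplitude $a$ is zero when release fails and Gamma-distributed otherwise. For $n$ synapses on one axon, whose EPSPs add, $a$ is a sum of $n$ such variables. For $n$ independent axons driven at the same rate, $A$ becomes $nA$.

**The two paradigms.** For estimation, the input is the waveform $\lambda$. We write $C$ for the Shannon capacity without feedback, in nats per unit time.

For detection, the rate on $[0,T]$ is either identically 0 or identically $A$, and $v$ is observed on $[0,T]$. This is the rate-code version of the single-spike task of Manwani and Koch. Let $P_e(T)$ be the least error probability for equal priors. Let $J(T)$ be the mutual information between the hypothesis and $v$, maximized over the prior. The *detection time* is

$$T_*=\inf\{T:P_e(T)\le 1/4\}.$$

**Notation.** Let $\gamma$ be the law of $W$ on the observation interval. For a signal $s$, the law of $s+W$ has density $\psi_s(v)=\exp(\langle s,v\rangle-\|s\|^2/2)$ with respect to $\gamma$. We write $P\oplus S$ for the law obtained from $P$ by adding an independent random signal $S$, and we put

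$$d(S)=D(\gamma\,\|\,\gamma\oplus S).$$

Let $S_\lambda$ be the sum of the EPSPs at rate $\lambda$, and let $P_\lambda=\gamma\oplus S_\lambda$. Let $F(T)$ be $d(S_A)$ on $[0,T]$. On a given window, $\nu$ denotes the intensity measure of the shifted, truncated EPSPs at rate $A$. The letter $c$ denotes positive constants.

We use Fano's inequality and data processing for relative entropy and Rényi divergences (Cover and Thomas, 1991; van Erven and Harremoës, 2014). We also use the standard bounds

$$2\,\mathrm{TV}^2\le D,\qquad \int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q),\qquad I(X;v)\le \mathbb E\,D(P_{v|X}\|Q).$$

The last holds for every $Q$, with equality for the output law. Finally, the Gibbs inequality is $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$.

**Lemma 1.** *If $\Lambda$ is the density of $\gamma\oplus S$, then $\mathbb E_\gamma\Lambda^s\le e^{s(s-1)d(S)}$ for all $s<1$.*

*Proof.* Theorem 1 of Chen (2023) states the following. If $f$ is a convex function of a finite-dimensional standard Gaussian vector and $\mathbb Ee^{sf}<\infty$ for all $s>0$, then $\Phi(s)=s^{-1}\log\mathbb Ee^{sf}$ is convex on $\mathbb R$, where $\Phi(0)=\mathbb Ef$.

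In finite dimensions, $f=\log\Lambda=\log\mathbb E\psi_S$ is finite and convex. It is therefore an increasing limit of maxima of finitely many affine functions. Chen's theorem and dominated convergence make $\Phi$ convex on $(-\infty,1]$. Since $\Phi(0)=-d(S)$ and $\Phi(1)=0$, the function $\Phi$ lies below $(s-1)d(S)$ on $[0,1]$ and above it for $s<0$. Multiplying by $s$ gives the claim.

In general, project onto the first $k$ vectors of an orthonormal basis. The densities form a martingale converging to $\Lambda$, and the divergences increase to $d(S)$. Apply Fatou's lemma for $s<0$ and Jensen's inequality for $0<s<1$. ∎

If $Q=\gamma\oplus S'$, data processing and Lemma 1 give

$$\mathbb E_Q\Big(\frac{dQ}{d(Q\oplus S)}\Big)^t\le e^{t(t+1)d(S)},\qquad t>0. \tag{1}$$

This yields a triangle inequality for relative entropy.

**Lemma 2.** *For any law $P$ and any $Q=\gamma\oplus S'$,*

$$\sqrt{D(P\|Q\oplus S)}\le\sqrt{D(P\|Q)}+\sqrt{d(S)}.$$

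*Proof.* Write $D(P\|Q\oplus S)=D(P\|Q)+\mathbb E_P\log[dQ/d(Q\oplus S)]$. By the Gibbs inequality and (1), this is at most $(1+1/t)D(P\|Q)+(1+t)d(S)$. Minimize over $t$. ∎

**Lemma 3.** *Independent non-negative signals satisfy $d(S+S')\ge d(S)+d(S')$.*

*Proof.* We have $\psi_{S+S'}=\psi_S\psi_{S'}e^{-\langle S,S'\rangle}\le\psi_S\psi_{S'}$. Average over the signals, take logarithms and integrate against $\gamma$. ∎

Thus $d(S_\lambda)$ increases with $\lambda$. With data processing, Lemma 3 also gives $F(kT)\ge kF(T)$ for positive integers $k$. Lemma 1 at $s=1/2$ gives $P_e(T)\le\frac12e^{-F(T)/4}$, while $2(1-2P_e(T))^2\le F(T)$. Consequently $T_*<\infty$, and

$$F(T)<3\ \ (T<T_*),\qquad F(T)\ge\tfrac12\ \ (T>T_*),\qquad F(T)\le \frac{12T}{T_*}\ \ (T\le T_*/2). \tag{2}$$

**Lemma 4.** *For any window and any non-negative unit vector $u$, with a universal $c$,*

$$c\min\Big(1,\int\min(1,\langle y,u\rangle)\,d\nu\Big)\le \mathrm{TV}(\gamma,P_A)\le\int\min(1,\|y\|)\,d\nu .$$

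*In particular, $T_*\ge1/(2A)$.*

*Proof.* The upper bound follows from $\mathrm{TV}\le\mathbb E\min(1,\|S_A\|)$ and subadditivity. For the lower bound, put $\Sigma=\langle S_A,u\rangle\ge0$. The event $\langle v,u\rangle>0$ shows that

$$\mathrm{TV}\ge c\,\mathbb E(1-e^{-\Sigma})=c\Big[1-\exp\Big(-\int(1-e^{-\langle y,u\rangle})\,d\nu\Big)\Big].\qquad∎$$

**Quiet intervals.** Suppose no spikes occur during an interval of length $g$. From its start onward, the summed response to all earlier spikes is a single element of $V$. Let $\Pi$ be the orthogonal projection onto $V$ on this interval. Let $\mathcal E$ continue an element of $V$ to the next window, of length $L$, and let $K(g,L)$ be its operator norm.

Subtracting $\mathcal E\Pi v$ from the voltage in that window leaves

$$\tilde v=S+W-U,\qquad U=\mathcal E\Pi W,\qquad \mathbb E\|U\|^2\le mK(g,L)^2. \tag{3}$$

Here $S$ comes only from spikes in the window. The error $U$ is independent of all spikes and of the noise in the window. Earlier EPSPs have disappeared, however large they were.

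We need the Turán-type bound

$$K(g,2g)\le K_m:=\sqrt{2m}\,4^{m^2}\qquad\text{for all }g>0. \tag{4}$$

To prove it, put $\Delta=g/m$. The shift by $\Delta$ on $V$ has eigenvalues of modulus at most 1. By Cayley–Hamilton, $y(t+m\Delta)=\sum_{i<m}c_iy(t+i\Delta)$ with $\sum|c_i|\le2^m$. So the norm on each new step of length $\Delta$ is at most $2^m$ times the largest of the previous $m$ norms. Taking $2m$ steps gives (4).

## 3 Signal Estimation

**Theorem 1.** *For the channel of Section 2 there are constants $c_m,c'_m>0$, depending only on $m$, such that*

$$\frac{c_m}{T_*}\le C\le\frac{c'_m}{T_*}.$$

The constants do not involve the peak rate, the time constants or the law of the EPSPs. No moment assumption is made.

*Proof of the lower bound.* Put $T=2kT_*$ for a positive integer $k$. By (2), $F(T)\ge k/2$, so $P_e(T)\le e^{-k/8}$. Send each bit as a silence of length $T$ followed by rate 0 or $A$ for a time $T$. The residuals (3) form a memoryless binary-input channel.

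Apply to $\tilde v$ the test that is optimal when $U=0$. Given $U=u$, a change of measure and Cauchy–Schwarz bound its error by $P_e(T)^{1/2}e^{\|u\|^2/2}$. Also $\Pr(\|U\|^2>8mK_m^2)\le1/8$. The error is therefore at most

$$\tfrac18+\exp(4mK_m^2-k/16).$$

This is at most $1/4$ for some $k$ depending only on $m$. Each use then carries more than $0.13$ nats and takes time $4kT_*$. ∎

For the upper bound, the difficulty is that the tails of many undetectable EPSPs can add up to a detectable signal. We absorb these tails by adding a Gaussian signal to the reference law.

**Lemma 5.** *Consider $k$ consecutive windows of length $L$ and a rate $\mu$ that vanishes in the last $g$ of each. Let $S_j$ be the response within window $j$ to its own spikes, and suppose $d(S_j)\le F_0$. Put $K=K(g,L)$. For each $\sigma>0$ there is a Gaussian signal $G$, not depending on $\mu$, such that*

$$d(S_\mu+G)\le k\Big[F_0+\frac{m\sigma^2}{2}+\frac{K^2(5m+8F_0+m\sigma^2)}{2\sigma^2}\Big].$$

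*Proof.* At the start of each window, launch an independent centered Gaussian element of $V$, with covariance $\sigma^2I$ in the norm of that window. Let $G$ be their sum.

In window $j$, the signal $S_\mu+G$ has the form $S_j+\zeta_j$ with $\zeta_j\in V$. Given the past, $\zeta_j\sim N(\tau_j,\sigma^2I)$. Here $\tau_1=0$, and $\tau_j$ is the continuation of $S_{j-1}+\zeta_{j-1}$ from the preceding quiet interval. This describes the joint law of all $(S_j,\zeta_j,v_j)$ under the model.

We compare it with a trial law in which the windows are independent. In each window, $v_j$ is white noise. The signal $S_j$ is drawn from its single-window posterior, which has density $\psi_{S_j}(v_j)/\Lambda_j(v_j)$ relative to its prior, where $\Lambda_j=\mathbb E\psi_{S_j}$. Independently, $\zeta_j\sim N(0,\sigma^2I)$.

The voltage marginal of the trial law is $\gamma$. So $d(S_\mu+G)$ is at most the divergence of the trial law from the model. Window $j$ contributes

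$$\mathbb E\Big[-\log\Lambda_j-\langle\zeta_j,v_j-S_j\rangle+\frac{\|\zeta_j\|^2}2+\frac{\|\zeta_j-\tau_j\|^2-\|\zeta_j\|^2}{2\sigma^2}\Big]
=d(S_j)+\frac{m\sigma^2}2+\frac{\mathbb E\|\tau_j\|^2}{2\sigma^2}.$$

It remains to bound $\tau_j$ under the trial law. The trial law of $(S_j,v_j)$ has divergence $d(S_j)$ from a law under which $v_j-S_j$ is white noise. The Gibbs inequality with $f=\|\Pi(v_j-S_j)\|^2/4$ gives

$$\mathbb E\|\Pi(v_j-S_j)\|^2\le4F_0+2m\log2 .$$

On the quiet interval, $S_j=\Pi v_j-\Pi(v_j-S_j)$, so its mean squared norm there is at most $5m+8F_0$. Hence $\mathbb E\|\tau_{j+1}\|^2\le K^2(5m+8F_0+m\sigma^2)$. ∎

*Proof of the upper bound.* Fix $T<T_*$ and a waveform $\lambda$ on $[0,N]$. Cut time into slots of length $T/2$. Write $A-\lambda=\mu_1+\mu_2$, with $\mu_1$ and $\mu_2$ supported on alternate slots.

Lemma 5 applies to each part with $L=T$, $g=T/2$ and $\sigma=1$. By (2), (4) and monotonicity we may take $F_0=3$ and $K\le K_m$. We obtain independent signals $G_1,G_2$, not depending on $\lambda$, with $d(S_{\mu_i}+G_i)=O_m(1+N/T)$.

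Take $Q=P_A\oplus G_1\oplus G_2$. A Poisson process of rate $A$ is the sum of independent processes of rates $\lambda$, $\mu_1$ and $\mu_2$. Data processing removes the common signal $S_\lambda$, and Lemma 2 then gives

$$D(P_\lambda\|Q)\le d(S_{\mu_1}+G_1+S_{\mu_2}+G_2)\le2\sum_{i=1}^2d(S_{\mu_i}+G_i)=O_m(1+N/T).$$

This bounds the mutual information for every input distribution. Apply Fano's inequality, let $N\to\infty$, and let $T\uparrow T_*$. ∎

## 4 Signal Detection

When detection takes much longer than one EPSP, the constant factors can be removed.

**Theorem 2.** *Fix a unit of time and a space $V$ whose characteristic roots have negative real parts. Put $L=(\log T_*)^2$. As $T_*\to\infty$, uniformly over the peak rate and the law of the EPSPs,*

$$C=(1+o(1))\,\frac{J(L)}{L}.$$

By Theorem 1, the limit $T_*\to\infty$ is the same as $C\to0$. It includes rare large EPSPs, frequent small ones, and mixtures of the two.

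In this section constants may depend on $V$. Put

$$\delta=1/T_*,\qquad \varepsilon=L\delta,\qquad g=(\log T_*)^{3/2}.$$

Elements of $V$ decay exponentially, so $K(g,L)=O(e^{-cg})$, which is eventually at most $\delta$. Taking $P_A$ as reference law gives $J(L)\le F(L)\le12\varepsilon$.

Let $Q=(1-q)\gamma+qP_A$ be the optimal output law of the detection experiment on $[0,L]$. Optimality gives $D(\gamma\|Q)=D(P_A\|Q)=J(L)$. The optimal prior of a binary-input channel lies in $[1/e,1-1/e]$ (Majani and Rumsey, 1991; general outputs follow by quantization). Thus $q\ge1/e$.

The main step is that modulating the rate within a window gains almost nothing.

**Lemma 6.** *Let $\theta:[0,L]\to[0,1]$ be random, with $\mathbb E\theta(t)=\bar\theta$ for all $t$. Let $\theta^\circ$ equal $\theta$ on $[0,L-g]$ and vanish afterwards. Then, uniformly over such $\theta$,*

$$\mathbb E\,D(P_{A\theta^\circ}\|Q)\le J(L)+o(\varepsilon).$$

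*Proof.* **Step 1: large EPSPs are rare.** Write $|y|$ for the $L^2(0,\infty)$ norm of an EPSP before truncation, so that $\|y\|\le|y|$. Let $M^2=\eta\log T_*$ for a small constant $\eta>0$. We claim that

$$\kappa:=\int\min(1,|y|)\,d\nu=O(L\delta^{1/2}),\qquad r:=\nu\{|y|>M\}=O(L\delta^{1/2+c}), \tag{5}$$

where $c$ depends on $\eta$.

Let $u$ be the constant unit vector on $[0,2]$. A spike in $[0,1]$ has $\langle y,u\rangle\ge c_0|y|$, because $y\ge0$ and all norms on $V$ are equivalent. Since $F(2)=O(\delta)$, Lemma 4 gives $A\,\mathbb E\min(1,|y|)=O(\sqrt\delta)$. This is the first claim.

The event $\langle v,u\rangle>c_0M/2$ has probability $p_0\le e^{-c_0^2M^2/8}$ under $\gamma$. Under $P_A$ it has probability at least $p_0+p_1(1-2p_0)$, where $p_1=1-e^{-A\Pr(|y|>M)}$. The square roots of these probabilities differ by at most $\sqrt{F(2)}$. Hence $p_1=O(\delta+\sqrt{\delta p_0})$, which proves (5).

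We fix $\eta$ so small that every factor $e^{O(M^2)}$ below is at most $\delta^{-1/8}$.

**Step 2: the density is almost linear in the rate.** For deterministic $\theta$, let $\Lambda_\theta$ be the density of $P_{A\theta}$. Put

$$\ell_\theta=\int\theta(y)(\psi_y-1)\,d\nu,$$

where $\theta(y)$ is the value of $\theta$ at the spike time. Write $\Delta_y\psi_s=\psi_{s+y}-\psi_s$. Taylor's formula for the Poisson expectation gives

$$\Lambda_\theta=1+\ell_\theta+\int_0^1(1-s)\iint\theta(y)\theta(y')\,\mathbb E[\Delta_y\Delta_{y'}\psi_S]\,d\nu\,d\nu\,ds,\qquad S=S_{sA\theta}.$$

The second derivative of $\psi_x$ in directions $y,y'$ is

$$\psi_x\,\big(\langle y,v-x\rangle\langle y',v-x\rangle-\langle y,y'\rangle\big).$$

Its $L^1(\gamma)$ norm is at most $2\|y\|\|y'\|$, and its $L^2(\gamma)$ norm is at most $\|y\|\|y'\|e^{O(1+\|x\|^2)}$. Since also $\|\Delta_y\psi_x\|_1\le\min(2,\|y\|)$, we have

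$$\|\Delta_y\Delta_{y'}\psi_S\|_1\le4\min(1,|y|)\min(1,|y'|).$$

Use the $L^2$ bound when $|y|$, $|y'|$ and $\|S\|$ are all at most $M$, and the $L^1$ bound otherwise. Because $\Pr(\|S\|>M)\le\kappa$, this gives

$$\Lambda_\theta=1+\ell_\theta+R_1+R_2,\qquad \|R_1\|_1=O(\kappa r+\kappa^3),\qquad\|R_2\|_2\le\kappa^2e^{O(M^2)}.$$

By (5), $\|R_1\|_1+\|R_2\|_2^2=o(\varepsilon)$.

Let $\Omega$ be the event $\int(1-\psi_y)_+\,d\nu\le1/4$. We have $(1-\psi_y)_+\le\min(1,|\langle y,v\rangle|+\|y\|^2/2)$, so the integral has $L^4(\gamma)$ norm $O(\kappa)$. Thus $\gamma(\Omega^c)=O(\kappa^4)$. Adding a non-negative signal increases every $\psi_y$, so also $P_{A\theta}(\Omega^c)\le\gamma(\Omega^c)$. On $\Omega$, for every $\theta$,

$$-\tfrac14\le\ell_\theta\le\ell_1+\tfrac14. \tag{6}$$

Put $a_\theta=(1+\ell_\theta)1_\Omega$. On $\Omega$ we have $a_\theta\ge3/4$, which gives $(\sqrt{\Lambda_\theta}-\sqrt{a_\theta})^2=O(|R_1|+R_2^2)$. Therefore

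$$\|\sqrt{\Lambda_\theta}-\sqrt{a_\theta}\|_2^2=o(\varepsilon). \tag{7}$$

The same holds with $\Lambda_{\theta^\circ}$ in place of $\Lambda_\theta$, because $D(P_{A\theta^\circ}\|P_{A\theta})\le F(g)=o(\varepsilon)$.

**Step 3: linearization preserves the divergence.** Let $\phi(a,b)=a\log(a/b)-a+b$. Let $b=1-q+q\Lambda_1$ be the density of $Q$, and define

$$b'=(1+q\ell_1)1_\Omega,\qquad f(\theta)=\mathbb E_\gamma\,\phi(a_\theta,b').$$

By (7) and joint convexity of $(\sqrt a-\sqrt b)^2$, we have $\|\sqrt b-\sqrt{b'}\|_2^2=o(\varepsilon)$.

The function $s\mapsto\sqrt{\phi(s^2,1)}$ is Lipschitz on $[0,\sqrt6]$. By homogeneity, $\sqrt{\phi(a,b)}$ is Lipschitz in $(\sqrt a,\sqrt b)$ on the cone $0\le a\le6b$. The pair $(a_\theta,b')$ lies in this cone by (6).

The pair $(\Lambda_\theta,b)$ almost does. Indeed, $\Lambda_\theta>6b$ implies $\Lambda_\theta>2\Lambda_1$. Applying (1) to the pair $P_{A\theta},P_A$ with $t=\varepsilon^{-1/2}$ gives

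$$\int_{\Lambda_\theta>6b}\frac{\Lambda_\theta^2}{b}\,d\gamma\le e\,2^{1-t}e^{t(t+1)F(L)}=o(\varepsilon).$$

On that set, $\Lambda_\theta^2/b$ bounds both $\Lambda_\theta$ and $\phi(\Lambda_\theta,b)$. So replacing $\Lambda_\theta$ by $\min(\Lambda_\theta,6b)$ costs $o(\varepsilon)$, both in the divergence and in (7). The Lipschitz bound and Minkowski's inequality now give, uniformly in $\theta$,

$$\sqrt{D(P_{A\theta}\|Q)}=\sqrt{f(\theta)}+o(\sqrt\varepsilon),\qquad \sqrt{D(P_{A\theta^\circ}\|Q)}=\sqrt{f(\theta)}+o(\sqrt\varepsilon). \tag{8}$$

In particular, $f(0)$ and $f(1)$ both equal $J(L)+o(\varepsilon)$.

**Step 4: all-or-none inputs are best.** Fix $v\in\Omega$. The function $x\mapsto\phi(1+x,b')$ has second derivative $1/(1+x)$. Its value at $\ell_\theta$ therefore equals its linear interpolant through $0$ and $\ell_1$ (its tangent, if $\ell_1=0$), minus

$$\frac{\ell_\theta\,\ell_{1-\theta}}{2(1+\xi)},$$

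for some $\xi$ in the convex hull of $0,\ell_\theta,\ell_1$. Now average over $\theta$. Since $\mathbb E_\theta\ell_\theta=\bar\theta\ell_1$,

$$\mathbb E_\theta f(\theta)=(1-\bar\theta)f(0)+\bar\theta f(1)-\tfrac12\,\mathbb E_\theta\mathbb E_\gamma[\ell_\theta\ell_{1-\theta}\,\omega],\qquad\omega=\frac{1_\Omega}{1+\xi}. \tag{9}$$

We have $0\le\omega\le4/3$ and $|\omega-1|=O\big(\min(1,\int|\psi_y-1|\,d\nu)\big)$. Hence $\|\omega-1\|_2=O(\sqrt\kappa)$.

The inner expectation in (9) is the integral of

$$k(y,y')=\mathbb E_\gamma[(\psi_y-1)(\psi_{y'}-1)\,\omega]$$

against the non-negative weight $\theta(y)(1-\theta(y'))\,d\nu\,d\nu$. We bound $k$ from below in two cases.

- Suppose $|y|,|y'|\le M$. With 1 in place of $\omega$, the expectation would be $e^{\langle y,y'\rangle}-1\ge0$. Also $\|\psi_y-1\|_4\le\min(1,|y|)e^{O(M^2)}$. Hölder's inequality gives $k\ge-\min(1,|y|)\min(1,|y'|)\,e^{O(M^2)}\sqrt\kappa$.
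- Suppose $|y'|>M$; the remaining case is symmetric. The negative part of $(\psi_y-1)(\psi_{y'}-1)$ is at most $(1-\psi_y)_+\psi_{y'}+(\psi_y-1)_+$. A shift by $y'$ increases $\psi_y$, so each term has expectation at most $\mathbb E_\gamma(1-\psi_y)_+\le\min(1,|y|)$. Hence $k\ge-3\min(1,|y|)$.

The correction term in (9) is therefore at most $O(\kappa r+\kappa^{5/2}e^{O(M^2)})=o(\varepsilon)$. So $\mathbb E f(\theta)\le J(L)+o(\varepsilon)$, and (8) finishes the proof. ∎

*Proof of Theorem 2.* By Theorem 1, $C\ge c\delta$. It is enough to show that $C=J(L)/L+o(\delta)$. In both directions we use the Gaussian channel bound

$$I(U;\tilde v\mid X)\le I(U;\tilde v\mid X,S)\le\tfrac12\mathbb E\|U\|^2\le m\delta^2 \tag{10}$$

for the residual (3), where $X$ is the input.

For achievability, precede each all-or-none window of length $L$ by a silence of length $g$. The residuals form a memoryless channel. With the optimal prior,

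$$I(X;\tilde v)\ge I(X;\tilde v\mid U)-I(U;\tilde v\mid X)\ge J(L)-m\delta^2 .$$

Dividing by $L+g$ gives $C\ge J(L)/L-o(\delta)$.

For the converse, let $X$ select a waveform $\lambda$ on $[0,N]$, extended by zero. For an offset $t_0\in[0,L)$, consider the windows $[jL-t_0,(j+1)L-t_0)$ for $0\le j<k=\lceil N/L\rceil+1$. Call the last $g$ of each window its guard. Let $\lambda^\circ$ be $\lambda$ set to zero on the guards. Let $I^\circ$ and $Q^\circ$ be the information and the output law on these windows when $\lambda^\circ$ is sent.

We first show that the guards matter little. A burst of length $g$, observed for a time $L$, has divergence $F_0=O(g\delta)$. Indeed, Lemma 3 applied to its translates gives $\lfloor L/g\rfloor F_0\le F(2L)$. Now apply Lemma 5 with windows starting at the guards and $\sigma^2=\delta$. It gives a signal $G$ with

$$d\big(S_{(A-\lambda)1_{\rm guard}}+G\big)=O(kg\delta)=o(k\varepsilon).$$

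Use $Q^\circ\oplus S_{A1_{\rm guard}}\oplus G$ as reference law for $P_\lambda$. Remove the common signal $S_{\lambda1_{\rm guard}}$ by data processing, apply Lemma 2, and average over $X$. The result is

$$\sqrt{I(X;v)}\le\sqrt{I^\circ}+o(\sqrt{k\varepsilon}). \tag{11}$$

When $\lambda^\circ$ is sent, the guards are quiet. The residuals $\tilde v_j$ of (3), with $U_0=0$, determine the voltage recursively. Given $(X,U_j)$, the residual $\tilde v_j$ is independent of the earlier residuals. The chain rule and (10) give

$$I^\circ\le\sum_jI(X,U_j;\tilde v_j)\le\sum_j\big[I(X;S_j+W_j)+m\delta^2\big]\le\sum_j\big[\mathbb E\,D(P_{A\theta_j^\circ}\|Q)+m\delta^2\big],$$

where $A\theta_j$ is $\lambda$ in window $j$.

Choose $t_0$ and $j$ uniformly at random. Then $\mathbb E\theta_j(t)=\mathbb E\int\lambda/(AkL)$ for every $t\in[0,L]$, so Lemma 6 applies. The average of $I^\circ$ over offsets is thus at most $k(J(L)+o(\varepsilon))$. By (11) and $J(L)=O(\varepsilon)$, the same bound holds for $I(X;v)$. Divide by $N$, let $N\to\infty$ and use Fano's inequality. ∎

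## 5 Redundancy and Variability

We return to the Manwani–Koch synapse. Measure time in units of $t_s$, and let $y=ah$ with $h(t)=2te^{-t}$. Then $\|h\|=1$, and $a^2$ is the signal-to-noise ratio of one EPSP. The autocorrelation of $h$ is $\rho(t)=(1+|t|)e^{-|t|}$.

**Corollary 1.** *Suppose $A\,\mathbb E\min(1,a)\ge1$. Then $C$ lies between two universal positive multiples of the solution $B\ge1$ of*

$$B=A\,\mathbb E\min(1,\,aB^{-3/2}).$$

*Proof.* Put $T=1/B$. The norm of $h$ on $[0,t]$ is at most $2t^{3/2}/\sqrt3$. So Lemma 4 gives $\mathrm{TV}\le1/3$ on $[0,T/3]$, and $T_*\ge T/3$.

On $[0,T]$ take $u$ constant. Spikes in the first half have $\langle y,u\rangle\ge aT^{3/2}/7$. Lemma 4 then bounds $\mathrm{TV}$, and hence $F(T)$, below by a universal constant. Thus $F(kT)\ge3$ for a universal $k$, and $T_*\le kT$ by (2). Apply Theorem 1. ∎

For $n$ independent axons with a fixed amplitude law of finite mean, dominated convergence gives $B\sim(nA\,\mathbb Ea)^{2/5}$. The capacity therefore grows as $n^{2/5}$, so the linear gain that Manwani and Koch found for small $n$ cannot persist. If the synapses share one axon, data processing gives $C\le A/e$ for all $n$.

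At low rates, Theorem 2 gives closed forms.

**Corollary 2.** *Fix the law of $a$ and let $A\to0$.*

*(a) If $a$ is bounded and $a'$ is an independent copy, then*

$$C\sim\frac{A^2}{8}\int_{-\infty}^\infty\big(\mathbb E\,e^{aa'\rho(t)}-1\big)\,dt .$$

*(b) If $\Pr(a>x)\sim c\,x^{k-1}e^{-\alpha x}$ with $c,k,\alpha>0$, as for Gamma amplitudes with release failures, then*

$$C\sim A\,e^{-1-\alpha^2/2}\,\Pr\big(a>\sqrt{2\log(1/A)}\big).$$

*Proof.* Lemma 4 and (5) give $1/(2A)\le T_*=O(A^{-2})$. So Theorem 2 applies with $L$ of order $\log^2(1/A)$, and $\varepsilon=O(J(L))$. Write $h_t$ for the pulse starting at $t$, restricted to $[0,L]$.

(a) The $L^4(\gamma)$ norm of $\ell_1$ is $O(AL)$, and

$$\mathbb E_\gamma\ell_1^2=A^2\iint_{[0,L]^2}(\mathbb Ee^{aa'\langle h_s,h_t\rangle}-1)\,ds\,dt\sim A^2L\int(\mathbb Ee^{aa'\rho(t)}-1)\,dt .$$

Expanding $\phi$ gives $f(0)=q^2\mathbb E\ell_1^2/2$ and $f(1)=(1-q)^2\mathbb E\ell_1^2/2$, each up to $O(A^3L^3)=o(\varepsilon)$. Both equal $J(L)+o(\varepsilon)$. Adding their square roots yields $J(L)\sim\mathbb E\ell_1^2/8$.

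(b) Let $Z$ be standard normal and put

$$\Psi(s)=\Pr(a+Z>s),\qquad x=\sqrt{2\log(1/A)}+\alpha,\qquad\beta=A\Psi(x).$$

The tail assumption gives $\Psi(s)\sim e^{\alpha^2/2}\Pr(a>s)$, so the claim is $J(L)\sim L\beta/e$. Note that $L=x^{O(1)}$, $\beta=A^{1+o(1)}$ and $e^{-x^2/2}=\beta x^{O(1)}$.

We may replace $P_A$ by the law with density $1-AL+w$, where

$$w=\int_0^Lw_t\,dt,\qquad w_t=A\,\mathbb E_a\psi_{ah_t}.$$

The two laws are within $O(A^2L^2)$ in total variation. By coupling, the information about a binary input changes by $O(A^2L^2\log(1/A))=o(L\beta)$. Fix $\eta>0$, and let $Z_t=\langle v,h_t\rangle/\|h_t\|$ be the matched-filter output.

For the lower bound, answer "yes" if $Z_t>x+\eta$ somewhere on a grid of spacing $x^{-2}$. The false-alarm probability is $O(Lx^2e^{-(x+\eta)^2/2})=o(L\beta)$. A spike before time $L-x$ shifts the nearest grid statistic by $a(1-O(x^{-4}))$. So the hit probability is at least $(e^{-\alpha\eta}-o(1))L\beta$. A binary channel with hit probability $p\to0$ and false-alarm probability $o(p)$ carries $(1+o(1))p/e$ nats at prior $1/e$. Hence $J(L)\ge(e^{-\alpha\eta}-o(1))L\beta/e$.

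For the upper bound, split $w=w'+w''$ according to whether $Z_t>x-\eta$ or not. The mass of $w'$ is

$$p\le AL\,\Psi(x-\eta)=(e^{\alpha\eta}+o(1))L\beta .$$

Tell the receiver when the component $w'$ was used. Take as reference that flagged component with total weight $p/e$, and $\gamma$ with weight $1-p/e$. By $\log z\le z-1$, both hypotheses have divergence at most

$$p/e+O\big(p^2+\mathbb E_\gamma w''^2\big)$$

from this reference.

It remains to bound $w''$. If $Z_t=s\le0$, then $w_t\le A$. If $s>0$, the Gaussian Mills-ratio bound gives

$$w_t=Ae^{s^2/2}\,\mathbb E_ae^{-(s-a\|h_t\|)^2/2}=O\big(Ae^{s^2/2}(1+s)\Psi(s)\big).$$

By Cauchy–Schwarz in $t$,

$$\mathbb E_\gamma w''^2\le A^2x^{O(1)}\Big(1+\int_0^{x-\eta}e^{s^2/2-2\alpha s}ds\Big)\le x^{O(1)}(A^2+\beta e^{-\eta x})=o(L\beta).$$

So $J(L)\le(e^{\alpha\eta}+o(1))L\beta/e$. Let $\eta\to0$. ∎

We can now compare the capacity with linear reconstruction. For a stationary rate in $[0,A]$, the inequality $\log(1+z)\le z$ bounds the Wiener-filter information rate by

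$$\tfrac12\mathrm{Var}(\lambda)\,(\mathbb Ea)^2\Big(\int h\Big)^2\le\tfrac12A^2(\mathbb Ea)^2 .$$

Since $\int\rho=4$, this is exactly the first term in the expansion of the exponential in (a). In case (b) the capacity exceeds it by a factor $A^{-1+o(1)}$.

Variability also plays opposite roles in the two calculations. At fixed mean amplitude, it lowers the Wiener-filter bound. Yet replacing a constant quantal size by a Gamma-distributed one raises the low-rate capacity from order $A^2$ to $A^{1+o(1)}$. The information is then carried by the rare EPSPs that stand clear of the noise.

## 6 Conclusions

For a static synapse driven by a peak-limited Poisson rate, one yes-no experiment fixes the capacity up to constants depending only on the order of the EPSP kinetics. For fixed decaying kinetics and long detection times, it fixes the capacity asymptotically. In that limit no rate code does appreciably better than switching between silence and peak firing.

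The constants in our proof of Theorem 1 are far apart, and the errors in Theorem 2 decay slowly, so we make no numerical claims about cortex. Some restriction on EPSP shape is necessary, since a pure delay increases $T_*$ without changing $C$. Independent spontaneous release can only lower the capacity, so our upper bounds, computed without it, remain valid. The lower bounds do not cover it. Depression, facilitation and codes that control individual spike times lie outside the model.
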